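# Aggregating Many Weak Cohorts in Instrumented Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a weighted average of $K$ cohort-specific local average treatment effects on the treated (LATTs) in staggered instrumented difference-in-differences designs with weak first stages. The researcher chooses the weights, so the target is an average of Wald ratios. Let $F$ be a lower bound on the cohorts' concentration parameters. We determine the exact exponent of the minimax error, which is given by an obstacle problem in the plane. For fixed $F$, when no single LATT can be estimated consistently, the error is $\exp\{-(\kappa+o(1))F^{1/4}(\log K)^{3/4}\}$ for a universal constant $\kappa$. Consistent estimation is possible if and only if $F(\log K)^3\to\infty$. We then construct a confidence interval that is valid however weak the first stages are, and whose length attains the minimax exponent at every $F$ without knowledge of $F$. Above a sharp threshold of order $\log K$, a second robust interval has the length of the usual Wald interval up to a term of order $K^{-1/2-\gamma}$, with $\gamma>0$. Both intervals allow for covariates through doubly robust scores.

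## 1 Introduction

Modern difference-in-differences (DiD) analyses proceed in two steps. The researcher first estimates one effect for each cohort, and then averages these effects with weights that reflect the question of interest (Callaway and Sant'Anna, 2021). Control over the weights is the main advantage of this approach over a pooled regression.

Miyaji (2026) carried the approach over to instrumented DiD (IDiD), where cohorts are defined by the date of exposure to an instrument. Raaschou-Pedersen (2026) added covariates and doubly robust estimation, and offered two families of aggregates. One weights cohorts by their complier shares. The other uses the weights of Callaway and Sant'Anna, such as cohort sizes. With a fixed number of cohorts and strong first stages, both are estimated at the usual rate.

Splitting a sample into cohorts, however, also splits the strength of the instrument. This does no harm to the complier-weighted event-study parameter, which is a ratio of two averages. An aggregate with prescribed weights is an average of ratios, each with a noisy denominator. Such ratios are biased and heavy-tailed, and averaging does not remove the bias. Averaging the endpoints of cohort-level Anderson–Rubin sets does not produce an interval that shrinks as cohorts are added.

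This paper asks how much can be learned about such an aggregate when the first stages are weak, and what it costs not to know how weak they are.

**Contributions.** Suppose there are $K$ cohorts, each with concentration parameter at least $F$.

First, we show that the minimax error is $K^{-\Lambda(F/\log K)}$, up to a constant factor and a factor $1+o(1)$ in the exponent, for a universal function $\Lambda$ (Proposition 2). The aggregate can be estimated consistently even when every concentration parameter tends to zero, provided $F(\log K)^3\to\infty$. This condition is also necessary, and we give its counterpart for arbitrary unequal first stages. The third power is due to monotonicity. If its direction may differ across cohorts, then $F\log K\to\infty$ is necessary (Proposition 3).

Second, we show that robustness to weak identification costs nothing in this exponent (Proposition 4). One interval covers the aggregate uniformly over all first stages. At every $F$, its length has the best exponent available to a researcher who knows $F$. The construction estimates a bound on its own bias, and that bound also controls its variance.

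Third, we show that the influence-function expansion for fixed $K$ can be restored once $F$ exceeds $s^*\log K$, where $0.069<s^*<0.106$ is the point at which $\Lambda$ reaches $1/2$. The resulting Wald interval can be made robust at little cost (Proposition 5). By comparison, the second-order bias of the plug-in estimator is negligible only when $F/K\to\infty$.

**Related literature.** The paper draws on three lines of work.

The first is IDiD. The ratio of two DiD contrasts is studied by de Chaisemartin and D'Haultfœuille (2018). We take the cohort-specific parameter from Miyaji (2026), and its doubly robust scores from Chen, Sant'Anna and Xie (2025) and Raaschou-Pedersen (2026). Their asymptotic theory keeps the number of cohorts and the first stages fixed.

The second is weak instruments (Anderson and Rubin, 1949; Staiger and Stock, 1997). Robust methods with several or many instruments concern a common coefficient (Mikusheva and Sun, 2022) or a pooled estimand whose weights are set by the first stages (Yap, 2024; Vestre, 2026). For multisite trials, de Chaisemartin and Deeb (2026) note that site-level ratios generally lack unbiased estimators, and study targets weighted by the first stage or its square. Andrews and Armstrong (2017) show that a known first-stage sign permits unbiased estimation of one ratio in a Gaussian model, with infinite variance. We also exploit the sign. We are not aware of an earlier minimax rate, or an optimal robust interval, for an average of many weakly identified ratios.

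The third is estimation of functionals by approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The device of a function that equals one at the origin and is small on an interval comes from the work of Wu and Yang (2019) on support size. Our lower bound uses the duality argument of Polyanskiy and Wu (2021), who also combine it with complex analysis. Related applications include discrete confounders (Zeng et al., 2024), policy values with weak signals (Koch et al., 2026) and infinite-order bias correction in panels (Beyhum et al., 2026). Adaptation of confidence intervals is often impossible, although one-sided restrictions can permit it (Cai and Low, 2004; Armstrong and Kolesár, 2018). The passage from subharmonic envelopes to entire functions through Hörmander's estimate is standard in complex analysis; see Berman (2009).

**Organization of the paper.** Section 2 describes the design and the target. Section 3 states the results. All proofs are in the appendix.

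**Notation.** Throughout, $L=\log K$. We write $P_e$ for the population mean in cohort $e$, and $\mathbb P_e$ for the sample mean. The letters $c$ and $C$ denote positive constants that depend only on $C_0$ and $\sigma$ below and on the fixed tuning constants. All bounds are for sufficiently large $K$, and they are uniform over the laws and the values of $F$ under consideration.

## 2 Identification

### 2.1 Setup

A unit is first exposed to the instrument at date $E\in\mathcal E\cup\{\infty\}$, where $|\mathcal E|=K$. It has covariates $X$, binary potential treatments $D_t(e)$ and potential outcomes $Y_t(d)$. We observe $X$, $E$ and the full paths of treatments and outcomes.

Fix a horizon $l\ge0$ such that periods $e-1$ and $e+l$ are observed for all $e\in\mathcal E$. Write $\Delta_eY=Y_{e+l}-Y_{e-1}$, and similarly $\Delta_eD$. No proof uses that the exposure dates are distinct, so a cohort may also be a date-by-site cell.

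**Assumption 1 (IDiD).** For all $e\in\mathcal E$ and all $t$:

(a) $D_t=D_t(E)$ and $Y_t=Y_t(D_t)$.

(b) $D_t(e)=D_t(\infty)$ if $t<e$.

(c) $D_t(e)\ge D_t(\infty)$ if $t\ge e$.

(d) Given $X$, the mean changes over time in $D_t(\infty)$ and in $Y_t(D_t(\infty))$ are the same in cohort $e$ as among the never-exposed.

**Assumption 2 (Sampling).** We observe independent random samples of $n_e$ units from each cohort and $n_\infty$ never-exposed units. The sizes satisfy $n\le n_e\le C_0n$ and $n_\infty\ge Kn/C_0$. We let $K\to\infty$ with $n/L\to\infty$.

### 2.2 The LATT parameter

The complier share and the LATT of cohort $e$ are
$$\pi_e=P\{D_{e+l}(e)>D_{e+l}(\infty)\mid E=e\},$$
$$\tau_e=E[Y_{e+l}(1)-Y_{e+l}(0)\mid E=e,\ D_{e+l}(e)>D_{e+l}(\infty)].$$
Let $m_e(X)$ and $g_e(X)$ be the regressions of $\Delta_eY$ and $\Delta_eD$ on $X$ among the never-exposed. Let $\rho_e(X)$ be the density of $X$ in cohort $e$ relative to the never-exposed, that is, the normalized propensity odds.

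**Assumption 3 (Overlap and bounds).** For all $e$, $t$ and $d$, we have $\pi_e>0$, $\rho_e\le C_0$ and $|Y_t(d)|\le1$. For a known constant $\sigma\in(0,1)$,
$$P_e[\{\Delta_eD-g_e(X)\}^2]\le\sigma^2 .$$

The restriction $\sigma<1$ is used only in the lower bounds. Parallel trends and no anticipation remove the unexposed trends, and monotonicity then gives
$$P_e[\Delta_eD-g_e]=\pi_e,\qquad P_e[\Delta_eY-m_e]=\pi_e\tau_e. \tag{1}$$
This is Proposition 1 of Raaschou-Pedersen (2026). We measure the strength of the first stage by the concentration parameter
$$F_e=n_e\pi_e^2/\sigma^2 .$$
Assumption 3 allows $F_e$ to be arbitrarily close to zero.

### 2.3 Aggregated effects

The target is
$$\theta=\sum_{e\in\mathcal E}w_e\tau_e,\qquad 0\le w_e\le C_0/K,\qquad \sum_ew_e=1,$$
with known weights. It lies in $[-2,2]$. Taking $w_e$ proportional to $n_e$ gives the event-study parameter $\theta_{es}(l)$ in Table 1 of Raaschou-Pedersen (2026), conditional on cohort sizes. Its complier-weighted counterpart is $\theta^{IV}=\sum_ew_e\pi_e\tau_e/\sum_ew_e\pi_e$.

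## 3 Estimation and inference

### 3.1 Attainable precision

For $\zeta\in\mathbb C$, let $d(\zeta)$ be the distance from $\zeta$ to $[0,\infty)$. Let $\mathcal S$ be the class of subharmonic functions $u$ on $\mathbb C$ such that
$$u\le0\ \text{ on }[0,\infty),\qquad u\le\psi:=\tfrac12(1+d^2)\ \text{ on }\mathbb C .$$
The first constraint will correspond to bias and the second to variance. For $r,s>0$, define
$$U(r)=\sup_{u\in\mathcal S}u(-r),\qquad \Lambda(s)=\min\{U(\sqrt s),\tfrac12\}.$$

**Proposition 1 (The exponent).** The function $\Lambda$ is continuous. It is strictly increasing up to a point $s^*$ and equals $1/2$ from there on, where $0.069<s^*\le27/256$. As $s\to0$, $\Lambda(s)/s^{1/4}$ converges to a limit $\kappa$, where $0.877<\kappa<1.118$.

Proof in Appendix A.

Let $\underline F=(\underline F_e)_{e\in\mathcal E}$ satisfy $0<\underline F_e\le\sigma^2n/4$. Let $\mathcal P(\underline F)$ be the set of laws without covariates that satisfy Assumptions 1–3 and have $F_e\ge\underline F_e$ for all $e$. The minimax error is
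$$\mathcal R(\underline F)=\inf\Big\{x:\ \sup_{P\in\mathcal P(\underline F)}P(|\hat\theta-\theta|>x)\le0.05\ \text{ for some estimator }\hat\theta\Big\}.$$
We write $\mathcal P(F)$ and $\mathcal R(F)$ when all $\underline F_e$ equal $F$.

**Proposition 2 (Minimax error).** Fix $\delta\in(0,1)$, an integer $k\ge1$ and $s>s^*$.

(a) For $0<F\le L$,
$$cK^{-(1+\delta)\Lambda(F/L)}\le\mathcal R(F)\le CK^{-(1-\delta)\Lambda(F/L)} .$$
In particular, for fixed $F$,
$$\mathcal R(F)=\exp\{-(\kappa+o(1))F^{1/4}(\log K)^{3/4}\}.$$

(b) For every $\underline F$,
$$c\sum_ew_e\exp\{-2(\underline F_eL^3)^{1/4}\}-CK^{-1/2}\le\mathcal R(\underline F)\le C\sum_e\frac{w_e}{(1+\underline F_eL^3)^k}+CK^{-1/8}.$$
Hence $\mathcal R(\underline F)\to0$ if and only if $\sum_ew_e\mathbf 1\{\underline F_e(\log K)^3\le M\}\to0$ for every $M$.

(c) For $sL\le F\le\sigma^2n/4$, we have $c(KF)^{-1/2}\le\mathcal R(F)\le C(KF)^{-1/2}$.

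Proof in Appendix E.

The lower bounds extend to every larger model. The upper bounds are attained with covariates in Sections 3.3 and 3.4.

**Remark 1.** Part (b) covers first stages that are spread down to zero. Number the cohorts $1,\dots,K$, give them equal weights, and let $\underline F_e=(e/K)^2$. The minimax error is then of exact order $(\log K)^{-3/2}$.

**Remark 2.** The numerator and denominator of $\theta^{IV}$ can each be estimated with error $O_P((Kn)^{-1/2})$. Thus $\theta^{IV}$ is consistently estimable whenever $KF\to\infty$. Prescribing the weights changes this requirement to $F(\log K)^3\to\infty$.

The next result shows that a common direction of monotonicity improves the rate, although identification does not require it.

**Proposition 3 (Unknown direction).** Suppose the inequality in Assumption 1(c) may be reversed in an unknown set of cohorts. Let $\pi_e\ne0$ be the signed first stage, and let $\tau_e$ be the mean effect on units whose treatment is changed by exposure. In this model, for $0<F\le L$, the minimax error is at least $c\exp(-C\sqrt{FL})-CK^{-1/2}$.

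Proof in Appendix E.

### 3.2 Filtered estimators

We impose the usual product-rate condition, with total cohort sample size of order $Kn$. Norms are in $L^2(P_\infty)$.

**Assumption 4 (Nuisance estimators).** The estimators $\hat m_e,\hat g_e,\hat\rho_e$ are computed on an independent sample and are bounded by $C_0$. For a sequence $\iota_K\to0$, with probability at least $1-\iota_K$, for all $e$,
$$\|\hat m_e-m_e\|+\|\hat g_e-g_e\|+\|\hat\rho_e-\rho_e\|\le\iota_K,$$
$$\|\hat\rho_e-\rho_e\|\,(\|\hat m_e-m_e\|+\|\hat g_e-g_e\|)\le\iota_K(Kn)^{-1/2}.$$

Without covariates, set $\hat\rho_e=1$. Then $\hat m_e$ and $\hat g_e$ are constants that cancel from every statistic below. They may be taken equal to the truth, so Assumption 4 is no restriction.

For unit $i$ in cohort $e$, define
$$A_i=\Delta_eY_i-\hat m_e(X_i)-\mathbb P_\infty[\hat\rho_e(\Delta_eY-\hat m_e)],$$
$$B_i=\Delta_eD_i-\hat g_e(X_i)-\mathbb P_\infty[\hat\rho_e(\Delta_eD-\hat g_e)].$$
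The ratio of cohort means $\bar A_e/\bar B_e$ is the doubly robust estimator of Raaschou-Pedersen (2026), up to normalization of the control weights. We avoid the division by replacing $1/z$ with an entire function $\{1-h(z)\}/z$.

Fix $\delta\in(0,1/8)$ and put $\alpha=1-\delta/2$. A *filter* is a pair $(h,\eta)$, where $\eta>0$ and $h$ is entire, nonnegative on $\mathbb R$, and satisfies $h(0)=1$ and
$$|h(z)|^2\le CK^\alpha\eta\{\eta+h(\mu)\}\exp(\alpha|z-\mu|^2)\qquad(z\in\mathbb C,\ \mu\ge-1). \tag{2}$$

**Lemma 1 (Existence of filters).**

(a) Let $0<r\le1/2$, $a=r\sqrt L$ and $\eta_r=K^{-(1-\delta)U(r)}$. There is a filter $(h_r,\eta_r)$ for which (2) remains true when its left side is multiplied by $(1+|z-a|)^2$, and
$$h_r(\mu)\le\frac{C\eta_r}{1+\mu-a}\quad(\mu\ge a),\qquad h_r(\mu)\ge\tfrac12\eta_rK^{r/5}\quad(-1\le\mu\le a/2). \tag{3}$$
The constants depend only on $\delta$.

(b) Let $\operatorname{sinc}x=\sin(x)/x$, and fix an integer $k\ge1$. Then
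$$h_\circ(z)=\operatorname{sinc}^{4k}\{L^{3/4}\sqrt z/(32k)\},\qquad\eta_\circ=K^{-1/8}$$
is a filter. It satisfies $h_\circ(\mu)\le C(1+L^3\mu^2)^{-k}$ for $\mu\ge-L^{-3/2}$.

Proof in Appendix B.

Let $\bar B_e^{(j)}$ be the average of $B_{i_1}\cdots B_{i_j}$ over ordered tuples of distinct units in cohort $e$, with $\bar B_e^{(0)}=1$. Let $\bar A_e^{(j)}$ be the corresponding average of $A_{i_1}B_{i_2}\cdots B_{i_j}$. Put $c_e=(1-\delta)\sqrt{n_e}/\sigma$, and let $N_e$ be Poisson with mean $(1-\delta)n_e$. Given a filter, define
$$\hat h_e=\sum_{j=0}^{n_e}\frac{h^{(j)}(0)}{j!}c_e^j\,P(N_e\le n_e-j)\,\bar B_e^{(j)},$$
$$\hat\tau_e=-\sum_{j=1}^{n_e}\frac{h^{(j)}(0)}{j!}c_e^j\,P(N_e\le n_e-j)\,\bar A_e^{(j)},$$
and set
$$\hat\theta_h=\sum_ew_e\hat\tau_e,\qquad\hat H_h=\sum_ew_e\hat h_e .$$

These statistics have a simple interpretation. Up to small errors, the bias of $\hat\tau_e$ is $-\tau_eh(c_e\pi_e)$, and $\hat h_e$ is unbiased for $h(c_e\pi_e)$. Since $h\ge0$, the statistic $2\hat H_h$ estimates a bound on the total bias. Cohorts that are weaker than the filter anticipates also inflate the variance. Condition (2) ensures that they increase the bias bound by enough to cover this.

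### 3.3 Identification-robust confidence intervals

Put $r^*=\sqrt{s^*}$. Let $\mathcal F$ consist of $(h_\circ,\eta_\circ)$ and the filters $(h_r,\eta_r)$ with $r=(1-\delta)^jr^*\ge L^{-3}$, $j=0,1,\dots$. Define
$$\hat C=[-2,2]\cap\bigcap_{(h,\eta)\in\mathcal F}\big[\hat\theta_h\pm5|\hat H_h+\eta|\big].$$
This interval uses no lower bound on the first stages.

**Proposition 4 (Robust and adaptive inference).** Uniformly over all laws satisfying Assumptions 1–4, the following hold jointly with probability tending to one:

(a) $\theta\in\hat C$.

(b) The length of $\hat C$ is at most $CK^{-(1-7\delta)\Lambda(\min_eF_e/L)}$.

(c) The length of $\hat C$ is at most $C\sum_ew_e(1+F_eL^3)^{-k}+CK^{-1/8}$.

Proof in Appendix D.

**Remark 3.** The exponent in (b) cannot be improved, even when $F$ is known. Appendix E shows that for $F\le L$, any interval with 95% coverage over $\mathcal P(F)$ has length at least $cK^{-(1+\delta)\Lambda(F/L)}$, with probability at least $0.02$, under some law in $\mathcal P(F)$.

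### 3.4 Asymptotic normality

Let $\varepsilon_e=\Delta_eY-m_e-\tau_e(\Delta_eD-g_e)$. The linear term from the fixed-$K$ theory and its variance are
$$\ell=\sum_e\frac{w_e}{\pi_e}\big\{\mathbb P_e[\varepsilon_e]-\mathbb P_\infty[\rho_e\varepsilon_e]\big\},$$
$$V=\sum_e\frac{w_e^2\operatorname{Var}_e(\varepsilon_e)}{n_e\pi_e^2}+\frac1{n_\infty}\operatorname{Var}_\infty\Big(\sum_e\frac{w_e\rho_e\varepsilon_e}{\pi_e}\Big).$$
Put $v^2=\sum_ew_e^2/F_e$. The Cauchy–Schwarz inequality gives $V\le Cv^2$.

Define $\hat V$ by substituting sample variances and estimated nuisances in $V$. In doing so, replace $\pi_e$ by $\check\pi_e=\max(\bar B_e,n_e^{-1/2})$, and replace $\tau_e$ by the projection $\check\tau_e$ of $\bar A_e/\check\pi_e$ onto $[-2,2]$.

**Proposition 5 (A robust Wald interval).** Suppose Assumptions 1–4 hold, and fix $s>s^*$. There are $r$, $\delta$ and $\gamma>0$, depending only on $s$, such that $(h,\eta)=(h_r,\eta_r)$ has the following properties.

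(a) If $\min_eF_e\ge sL$, then $\hat\theta_h-\theta=\ell+o_P(v)$.

Suppose in addition that $\operatorname{Var}_e(\varepsilon_e)\ge1/C_0$ for all $e$.

(b) The interval $\hat\theta_h\pm(1.96\,\hat V^{1/2}+5|\hat H_h+\eta|)$ has asymptotic coverage at least 95%, uniformly over all first stages.

(c) If $\min_eF_e\ge sL$, then $(\hat\theta_h-\theta)/V^{1/2}\to N(0,1)$ in distribution, and the half-length of this interval is
$$1.96\,V^{1/2}\{1+o_P(1)\}+O_P(K^{-1/2-\gamma}).$$

Proof in Appendix D.

**Remark 4.** The last term in (c) is negligible when $\max_eF_e=o(K^{2\gamma})$. By Proposition 2(a), no estimator satisfies (a) for any $s<s^*$. For comparison, the second-order bias of $\bar A_e/\bar B_e$ under endogeneity is of order $1/F_e$ (Nagar, 1959). With a common $F$, this is small relative to the standard error $(KF)^{-1/2}$ only if $F/K\to\infty$.

**Remark 5.** The optimal filters $h_r$ come from an existence argument. Appendix B also gives filters in closed form. With these, Propositions 4 and 5 hold with $U(r)$ replaced by $2\cdot3^{-3/4}\sqrt r$ and $s^*$ replaced by $27/256$. They retain at least a fraction $\pi/4$ of the optimal exponent.

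## 4 Conclusion

Researchers can choose their own cohort weights in IDiD even when no cohort has a strong first stage. The loss of precision is described by one function of $F/\log K$, and an identification-robust interval attains it without knowing $F$.

The results have limits. They are asymptotic, and we have not studied finite-sample performance. The constants $\kappa$ and $s^*$ are characterized and bounded, but not evaluated in closed form. We treat panel data with bounded outcomes, never-exposed controls and a known bound $\sigma$. The lower bounds use a treatment that can switch off, so designs with absorbing treatment or one-sided compliance may allow faster rates.

## Appendix A. The exponent

We use standard facts on subharmonic functions from Ransford (1995, Chapters 2–4): the maximum principle, gluing, Poisson modification, and subharmonicity of a regularized supremum.

**Lemma A.1.** Let $u$ be subharmonic on $\mathbb C$. Suppose $u\le0$ on $[0,\varrho]$ and $u\le M$ on $|\zeta|=\varrho$, where $M\ge0$. Then $u(\zeta)\le(4M/\pi)\arctan\sqrt{|\zeta|/\varrho}$ for $|\zeta|\le\varrho$.

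*Proof.* The map $y=\sqrt{\zeta/\varrho}$ takes the slit disk to the upper half-disk. There $(2/\pi)\arg\{(1+y)/(1-y)\}$ is harmonic, equals $0$ on the diameter and equals $1$ on the arc. It is at most $(4/\pi)\arctan|y|$. Apply the maximum principle. ∎

**Proof of Proposition 1.**

*Bounds.* Let $\kappa_0=2\cdot3^{-3/4}=\min_{x>0}(1+x^2)/(2\sqrt x)$. The function $u_0=\kappa_0|\operatorname{Im}\sqrt\zeta|$ is nonnegative, vanishes on $[0,\infty)$ and is harmonic elsewhere. It is therefore subharmonic. Since
$$|\operatorname{Im}\sqrt\zeta|^2=(|\zeta|-\operatorname{Re}\zeta)/2\le d(\zeta),$$
it belongs to $\mathcal S$. Together with Lemma A.1, this gives
$$\kappa_0\sqrt r\le U(r)\le\frac2\pi(1+\varrho^2)\arctan\sqrt{r/\varrho}\qquad(r\le\varrho). \tag{4}$$
The class $\mathcal S$ is preserved by $u\mapsto u(\cdot+x)$ for $x\ge0$. Lemma A.1 with $\varrho=1$ therefore yields
$$u(\zeta)\le(4/\pi)\sqrt{d(\zeta)}\qquad(u\in\mathcal S,\ d(\zeta)\le1). \tag{5}$$

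*The envelope.* Let $u^*$ be the pointwise supremum of $\mathcal S$. Its upper semicontinuous regularization is subharmonic, is at most $\psi$, and is nonpositive on $[0,\infty)$ by (5). Hence $u^*\in\mathcal S$.

Suppose $\zeta\notin[0,\infty)$ and $u^*(\zeta)<\psi(\zeta)$. On a small disk around $\zeta$, we have $\max u^*<\min\psi$. The Poisson modification of $u^*$ on that disk stays in $\mathcal S$, so it equals $u^*$. Thus $u^*$ is harmonic near $\zeta$.

*Monotonicity.* If $u\in\mathcal S$ and $\lambda\ge1$, then $u(\zeta/\lambda)$ and $\lambda^{-2}u(\lambda\zeta)$ belong to $\mathcal S$. Hence
$$U(r)\le U(\lambda r)\le\lambda^2U(r), \tag{6}$$
so $U$ is continuous and nondecreasing. Let $r^*=\sup\{r:U(r)\le1/2\}$ and $s^*=(r^*)^2$. On an open interval containing $(0,r^*]$ we have $U(r)<\psi(-r)$, so $U$ is real analytic there. It is not constant, so it is strictly increasing on that interval.

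*Constants.* The lower bound in (4) gives $s^*\le(2\kappa_0)^{-4}=27/256$. The upper bound with $\varrho=1/2$ gives $s^*\ge\tan^4(\pi/5)/4>0.069$.

By (5) and $u^*\ge0$, the function $y\mapsto u^*(y^2)$ is harmonic in a small upper half-disk and tends to zero on the diameter. By reflection it is smooth at $0$. Evaluating at $y=i\sqrt r$ shows that $U(r)/\sqrt r$ has a limit $\kappa$. Taking $\varrho=3^{-1/2}$ in (4) gives $\kappa_0\le\kappa\le4\kappa_0/\pi$. ∎

The lower bounds use first stages in a bounded interval. The next lemma shows that little is lost by this.

**Lemma A.2.** Let $u$ be subharmonic on $\mathbb C$. Suppose $u\le0$ on $[0,\varrho]$ and $u(\zeta)\le\{1+\operatorname{dist}(\zeta,[0,\varrho])^2\}/2$ everywhere. Then $u(-r)\le\exp(6/\sqrt\varrho)\,U(r)$ for all $r>0$.

*Proof.* Put $\lambda=\exp(6/\sqrt\varrho)$. The entire function $\Phi(\zeta)=\varrho\sin^2\sqrt{\zeta/\varrho}$ maps $[0,\infty)$ into $[0,\varrho]$. On $\{d<2\}$,
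$$|\Phi'(\zeta)|=|\operatorname{sinc}(2\sqrt{\zeta/\varrho})|\le\exp(2\sqrt{2/\varrho})\le\sqrt\lambda .$$
Integrating from the nearest point of $[0,\infty)$ gives $\operatorname{dist}(\Phi(\zeta),[0,\varrho])\le\sqrt\lambda\,d(\zeta)$. Hence $\lambda^{-1}u\circ\Phi\le\psi$ on $\{d<2\}$.

Let $\psi_0$ equal $d$ where $d\le1$ and $\psi$ elsewhere. It is convex and at most $\psi$. Define a function to be $\max(\lambda^{-1}u\circ\Phi,\psi_0)$ on $\{d<2\}$ and $\psi_0$ on $\{d>1\}$. The definitions agree on the overlap, so this function belongs to $\mathcal S$.

Finally, $\Phi(-r')=-\varrho\sinh^2\sqrt{r'/\varrho}$ equals $-r$ for some $r'\le r$. Thus $u(-r)\le\lambda U(r')\le\lambda U(r)$. ∎

The following inequality is the reason that adaptation is possible. Put
$$u_1(\zeta)=\operatorname{Re}(-\sqrt2\zeta-\zeta^2/2).$$

**Lemma A.3.** There is $\tilde u\in\mathcal S$, symmetric under conjugation, such that $\tilde u\ge u_1$, $\tilde u(-r)=U(r)$ for $r\le1/2$, and
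$$2\tilde u(\zeta)\le1+|\zeta-x|^2+\max\{0,u_1(x)\}\qquad(\zeta\in\mathbb C,\ x\in\mathbb R). \tag{7}$$

*Proof.* Write $\zeta=-t+iy$ and $t_0=2^{-1/2}$. For $t\ge0$ we have $u_1=\psi-(t-t_0)^2$. For $t\le0$ we have $u_1\le y^2/2$. So $u_1\in\mathcal S$, and $u_1=u^*=\psi$ on the line $t=t_0$.

Let $\tilde u=u^*$ for $t\le t_0$ and $\tilde u=u_1$ for $t>t_0$. This function is upper semicontinuous. It dominates the harmonic function $u_1$ and equals it on the line, so the submean inequality holds on the line too. Thus $\tilde u\in\mathcal S$.

If $x\ge0$ or $t\le0$, then $d(\zeta)\le|\zeta-x|$, and (7) follows from $\tilde u\le\psi$. If $x<0<t$, then
$$2\tilde u(\zeta)-|\zeta-x|^2\le1+2t|x|-x^2-2(t-t_0)_+^2 .$$
The right side is largest at $t=t_0+|x|/2$, where it equals $1+u_1(x)$. ∎

## Appendix B. Construction of the filters

We use the one-dimensional case of Hörmander (1990, Theorem 4.4.2). If $\phi$ is subharmonic on $\mathbb C$, $\omega_0\in\mathbb C$ and $\int|g|^2\exp(-\phi)<\infty$, then $\bar\partial f_0=g$ has a solution with
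$$\int|f_0|^2\exp(-\phi)\,(1+|\omega-\omega_0|^2)^{-2}\le\int|g|^2\exp(-\phi).$$

**Proof of Lemma 1(a).** Write $\eta=\eta_r$, and use the coordinates
$$\zeta=(z-a)/\sqrt L,\qquad\omega=L^2\zeta,\qquad x=(\mu-a)/\sqrt L .$$
The point $z=0$ corresponds to $\omega_0=-L^2r$. For $\mu\ge-1$ we have $x\ge-3/2$, and hence
$$\sqrt{d(\omega)}\le L\sqrt{2+|\zeta-x|}\le2(L+|z-\mu|^2). \tag{8}$$

*Step 1: an entire function that follows $\tilde u$.* Let $\phi(\omega)=(1-\delta)L\tilde u(\omega/L^2)$, so that $\exp\{-\phi(\omega_0)\}=\eta$. Let $\phi_j(\omega)=\sup_{|y|\le j}\phi(\omega+y)$ for $j=1,2$. The function $\phi_1$ is subharmonic, and it is at least $\phi(\omega_0)$ on the unit disk around $\omega_0$.

Let $\chi$ be a translate of a fixed smooth cutoff, supported in that disk and equal to one on the concentric disk of radius $1/2$. Apply Hörmander's estimate with weight $\phi_1$ and $g=\bar\partial\chi/(\omega-\omega_0)$. The function $f=\chi-(\omega-\omega_0)f_0$ is entire. It has $f(\omega_0)=1$, because $f_0$ is holomorphic near $\omega_0$. It also satisfies
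$$\int|f|^2\exp(-\phi_1)(1+|\omega-\omega_0|^2)^{-3}\le C\eta .$$
The submean inequality on unit disks gives
$$|f(\omega)|^2\le C\eta(1+|\omega-\omega_0|)^6\exp\phi_2(\omega). \tag{9}$$

*Step 2: positivity and decay.* Let $S(\omega)=\operatorname{sinc}(\delta\sqrt\omega/224)$. It is entire, with
$$|S(\omega)|\le C(1+|\omega|)^{-1/2}\exp\{\delta\sqrt{d(\omega)}/224\},\qquad S(\omega_0)\ge c(1+|\omega_0|).$$
Define $\tilde h(z)=f(\omega)\overline{f(\bar\omega)}\{S(\omega)/S(\omega_0)\}^{14}$. This function is entire, is nonnegative on $\mathbb R$ and equals one at $z=0$. By (9) and $|\omega|\ge|z-a|$,
$$(1+|z-a|)|\tilde h(z)|\le C\eta\exp\{\phi_2(\omega)+\delta\sqrt{d(\omega)}/16\}. \tag{10}$$
For real $z\ge a$ we have $d(\omega)=0$, and $\phi_2(\omega)\le C$ by (5). So $\tilde h$ satisfies the first bound in (3).

Let $b(z)=\exp\{(1-\delta)L(-\sqrt2\zeta-\zeta^2/2)\}$, so that $|b|=K^{(1-\delta)u_1}$. By (7),
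$$\exp\{2\phi_2(\omega)\}\le K^{1-\delta}\exp\{(1-\delta)(|z-\mu|+2)^2\}\max\{1,b(\mu)\}.$$
Combine this with (8), (10) and the inequality $(1-\delta)(y+2)^2\le(1-3\delta/4)y^2+C$. The result is
$$(1+|z-a|)^2|\tilde h(z)|^2\le CK^\alpha\eta^2\max\{1,b(\mu)\}\exp(\alpha|z-\mu|^2). \tag{11}$$

*Step 3: adding $b$.* The function $\eta b$ also satisfies (11). There are two cases.

If $z-a=y_1+iy_2$ with $y_1\ge0$, then $|b(z)|^2\le\exp\{(1-\delta)(y_2^2-y_1^2)\}$ and $|y_2|\le|z-\mu|$. This gives (11), and also the first bound in (3) for $\eta b$.

If $y_1<0$, then $1+|z-a|\le C\sqrt L(1+|z-\mu|)$. Apply $u_1\le\tilde u$ and (7), and absorb this factor using $\alpha>1-\delta$.

Now $\eta b(0)\le1$, because $u_1(-r)\le U(r)$. Set
$$h_r=(\tilde h+\eta b)/\{1+\eta b(0)\}.$$
Then $h_r(0)=1$ and $h_r\ge\eta b/2$ on $\mathbb R$. Hence $\eta\max\{1,b(\mu)\}\le2\{\eta+h_r(\mu)\}$, which turns (11) into the strengthened form of (2).

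For $-1\le\mu\le a/2$ we have $r/2\le-x\le3/2$. So $(1-\delta)u_1(x)=(1-\delta)|x|(\sqrt2-|x|/2)\ge r/5$. This proves the second bound in (3). ∎

**Proof of Lemma 1(b).** The function $h_\circ$ is entire because sinc is even. Use $|\operatorname{sinc}y|\le\exp|\operatorname{Im}y|$ and (8) with $a=0$. This gives
$$|h_\circ(z)|^2\le K^{1/2}\exp(|z-\mu|^2/2).$$
Since $K^{1/2}\le K^\alpha\eta_\circ^2$, condition (2) holds. The decay follows from $|\operatorname{sinc}y|\le C(1+|y|)^{-1}$ for $|\operatorname{Im}y|\le1$. ∎

**The closed-form filters of Remark 5.** In place of Step 1, take
$$f(\omega)=\frac{\cos\{(1-\delta)\kappa_0\sqrt\omega/2\}}{\cosh\{(1-\delta)\kappa_0L\sqrt r/2\}},\qquad\eta=K^{-(1-\delta)\kappa_0\sqrt r}.$$
Then (9) holds with $u_0$ in place of $\tilde u$. Inequality (7) holds for $u_0$ when $x\ge0$, because $u_0\in\mathcal S$. For $-0.51\le x<0$, concavity of the square root gives
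$$2u_0(\zeta)\le\tfrac23+\tfrac2{\sqrt3}d(\zeta)\le1+|\zeta-x|^2+\tfrac2{\sqrt3}|x|\le1+|\zeta-x|^2+u_1(x).$$
This range of $x$ suffices for large $K$. Also $u_1(-r)\le\kappa_0\sqrt r$ for $r\le1/2$. Steps 2 and 3 therefore apply unchanged. Beyond Lemma 1, Appendix D uses only (5), (6) and strict monotonicity of $U$, which also hold for $\kappa_0\sqrt r$. The fraction $\pi/4$ follows from (4) with $\varrho=3^{-1/2}$.

## Appendix C. Moments of the filtered estimators

Let $p=\exp(-\delta^2n/4)$. Since $n/L\to\infty$, $p$ tends to zero faster than every power of $1/(Kn)$.

**Lemma C.1.** Let $(A_i,B_i)$, $i\le n_e$, be i.i.d. and bounded by $C$. Suppose $EB^2\le\sigma^2/(1-\delta)$ and $\mu:=c_eEB\ge-1$. For a filter $(h,\eta)$, put $M^2=K^\alpha\eta\{\eta+h(\mu)\}$.

(i) $|E\hat h_e-h(\mu)|\le CMp$ and $\operatorname{Var}\hat h_e\le CM^2$.

(ii) Let $|\tau|\le3$, and suppose $\xi:=c_eE[A-\tau B]$ satisfies $|\xi|\le1$. Then
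$$|E\hat\tau_e-\tau+\tau h(\mu)|\le C(1+M)(|\xi|+p),\qquad\operatorname{Var}\hat\tau_e\le C(1+M^2).$$

(iii) Suppose $h=h_r$, $\mu\ge1$ and $\tilde\tau:=EA/EB\in[-3,3]$. Then
$$R_e:=\hat\tau_e-\tilde\tau-(\bar A_e-\tilde\tau\bar B_e)/EB$$
has variance at most $C\mu^{-2}(\mu^{-2}+LM^2)$.

*Proof.* *A Poisson identity.* We first verify a special case of the Fock space isometry (Last and Penrose, 2011). Extend the sample to an infinite i.i.d. sequence. Let $N$ be an independent Poisson variable with mean $\lambda=(1-\delta)n_e$. Put
$$W_i=(A_i,B_i)'/(\sigma\sqrt{n_e}),\qquad x=\lambda EW=(c_eEA,\mu)',\qquad\Gamma=\lambda E[WW'].$$
Then $\Gamma_{22}\le1$ and $\Gamma_{11}\le C$. Let $Z$ be a centered complex Gaussian vector with $E[Z\bar Z']=\Gamma$ and $E[ZZ']=0$.

For a monomial $G(y)=y_1^{j_1}y_2^{j_2}$, define $T_G$ as follows. For each ordered tuple of $j_1+j_2$ distinct indices at most $N$, multiply the first coordinates of the first $j_1$ vectors $W_i$ by the second coordinates of the others. Then sum over tuples. Extend $T_G$ linearly to power series; the resulting sum is almost surely finite.

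For $G(y)=\exp(s'y)$ we get $T_G=\prod_{i\le N}(1+s'W_i)$. Moreover,
$$E\prod_{i\le N}(1+s'W_i)(1+t'W_i)=\exp(s'x+t'x+s'\Gamma t)=E\exp\{s'(x+Z)+t'(x+\bar Z)\}.$$
Comparing coefficients in $s$ and $t$ gives, for real polynomials $G$,
$$ET_G=G(x),\qquad ET_G^2=E|G(x+Z)|^2. \tag{12}$$

The identities extend to $G(y)=f_1(y_2)+y_1f_2(y_2)$, where $f_1,f_2$ are real entire functions that are $O(\exp(\alpha'|z|^2/2))$ for some $\alpha'<1$. Indeed, Cauchy's estimates bound all their Taylor polynomials by a multiple of $\exp(\alpha''|z|^2/2)$, with $\alpha'<\alpha''<1$. Since $\Gamma_{22}\le1$, the Taylor polynomials evaluated at $x+Z$ converge in $L^2$ by dominated convergence. By (12), the associated statistics converge in $L^2$, and their almost sure limit is $T_G$. By (2), this extension covers $h$ and $q(z)=\{1-h(z)\}/z$.

*Returning to the fixed sample.* Let $\Pi T$ be the conditional mean of $T\mathbf 1\{N\le n_e\}$ given the unordered first $n_e$ observations. We have
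$$E[N(N-1)\cdots(N-j+1)\mathbf 1\{N\le n_e\}]=\lambda^jP(N\le n_e-j).$$
It follows that $\hat h_e=\Pi T_{h(y_2)}$ and $\hat\tau_e=\Pi T_{y_1q(y_2)}$. Chernoff's bound gives $P(N\ge n_e)\le p^2$. Hence
$$\|\Pi T\|_2\le\|T\|_2,\qquad|E\Pi T-ET|\le p\|T\|_2. \tag{13}$$

*Parts (i) and (ii).* Write $z=\mu+Z_2$ and
$$\Xi=(1+|Z_2|)^2\exp\{\alpha(|Z_2|+2)^2/2\}.$$
Since $\alpha<1$, Hölder's inequality gives $E[(1+|Z_1|+|Z_2|)^2\Xi^2]\le C$. By (2), $|h(z)|\le CM\Xi$. Part (i) follows from (12) and (13).

Using (2) when $|z|\ge1$, and the maximum principle when $|z|<1$, we obtain
$$|q(z)|\le\frac{C(1+M)\exp\{\alpha(|Z_2|+2)^2/2\}}{\max(1,|z|)}. \tag{14}$$
At $y=x+Z$,
$$y_1q(y_2)=\tau-\tau h(z)+(\xi+Z_1-\tau Z_2)q(z).$$
This has $L^2$ norm at most $C(1+M)$. Its value at $Z=0$ is $\tau-\tau h(\mu)+\xi q(\mu)$, where $|q(\mu)|\le C(1+M)$. Part (ii) follows from (12) and (13).

*Part (iii).* Take $G(y)=y_1q(y_2)-\tilde\tau-(y_1-\tilde\tau y_2)/\mu$. Since $\mu q(z)-1=-h(z)-Z_2q(z)$,
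$$G(x+Z)=-\tilde\tau h(z)-(Z_1-\tilde\tau Z_2)\{h(z)+Z_2q(z)\}/\mu .$$
The inequality $\mu\le(1+a)(1+|z-a|)(1+|Z_2|)$ and Lemma 1(a) give $|h(z)|\le C\sqrt LM\Xi/\mu$. The inequality $\mu\le\max(1,|z|)(1+|Z_2|)$ and (14) give $|Z_2q(z)|\le C(1+M)\Xi/\mu$. Therefore
$$\|\Pi T_G\|_2\le C\mu^{-1}(\mu^{-1}+\sqrt LM).$$
Up to a constant, $R_e-\Pi T_G$ equals $-P(N\ge n_e)(\bar A_e-\tilde\tau\bar B_e)/EB$. Its standard deviation is at most $Cp^2/\mu\le C\mu^{-2}$, because $\mu\le C\sqrt n$. ∎

## Appendix D. Proofs for the confidence intervals

### D.1 Conditioning on the controls

Given the nuisance estimates and the never-exposed sample, the cohorts are independent and the pairs $(A_i,B_i)$ are i.i.d. within each cohort. By (1), their conditional means are $\pi_e\tau_e+\xi_e^Y$ and $\pi_e+\xi_e^D$, where
$$\xi_e^Y=P_\infty[(\rho_e-\hat\rho_e)(m_e-\hat m_e)]-(\mathbb P_\infty-P_\infty)[\hat\rho_e(\Delta_eY-\hat m_e)], \tag{15}$$
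and $\xi_e^D$ is defined analogously.

Let $\Omega$ be the event that the bounds in Assumption 4 hold and that all $|\xi_e^Y|$ and $|\xi_e^D|$ are at most $L(Kn)^{-1/2}$. Hoeffding's inequality and a union bound give $P(\Omega)\to1$. On $\Omega$, the conditional second moment of $B_i$ is at most $\sigma^2+o(1)$. Also, uniformly in $e$,
$$\mu_e:=c_e(\pi_e+\xi_e^D)=(1-\delta)\sqrt{F_e}+O(LK^{-1/2}),\qquad c_e(\xi_e^Y-\tau_e\xi_e^D)=O(LK^{-1/2}). \tag{16}$$
So Lemma C.1 applies conditionally on $\Omega$. Below, means and variances of the filtered estimators are conditional in this sense.

For a filter, put $H=\sum_ew_eh(\mu_e)$ and $\Sigma=H+\eta$. Let $M_e$ be the value of $M$ in cohort $e$. Since $\sum_ew_eM_e^2=K^\alpha\eta\Sigma$,
$$\sum_ew_eM_e\le K^{\alpha/2}\Sigma,\qquad\sum_ew_e^2M_e^2\le CK^{-\delta/2}\Sigma^2. \tag{17}$$
Lemma C.1(i) then gives
$$E(\hat H_h-H)^2\le CK^{-\delta/2}\Sigma^2. \tag{18}$$

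### D.2 Proof of Proposition 4

Every filter in $\mathcal F$ has $\eta\ge K^{-(1-\delta)/2}$, so $K^{-1/2}\le K^{-\delta/2}\Sigma$. Lemma C.1(ii), (16) and (17) give
$$|E\hat\theta_h-\theta|\le2H+CLK^{-\delta/4}\Sigma,\qquad\operatorname{Var}\hat\theta_h\le CK^{-\delta/2}\Sigma^2 .$$
There are $O(\log L)$ filters. By (18), Chebyshev's inequality and a union bound, with probability tending to one they all satisfy
$$|\hat\theta_h-\theta|\le\tfrac52\Sigma,\qquad\tfrac12\Sigma\le\hat H_h+\eta\le\tfrac32\Sigma .$$
On this event, each interval in the intersection contains $\theta$ and has length at most $15\Sigma$. This proves (a). Applying the length bound to $h_\circ$, with Lemma 1(b) and (16), proves (c).

For (b), let $\bar r=\min\{\sqrt{\min_eF_e/L},r^*\}$, so that $U(\bar r)=\Lambda(\min_eF_e/L)$. If $\bar r\le L^{-2}$, then $LU(\bar r)\le2$ by (5), and the claim follows from $\hat C\subset[-2,2]$.

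Otherwise the grid contains an $r$ with $(1-\delta)^3\bar r<r\le(1-\delta)^2\bar r$. By (16), every $\mu_e$ is at least $r\sqrt L$. Hence $\Sigma\le C\eta_r$ by (3). By (6),
$$\eta_r\le K^{-(1-\delta)^7U(\bar r)}\le K^{-(1-7\delta)U(\bar r)}.\qquad∎$$

### D.3 Proof of Proposition 5

The function $U$ is continuous and strictly increasing near $r^*$. So we can choose $r\in(r^*,\min\{\sqrt s,1/2\})$ with $1/2<U(r)<1/2+r/10$. Then choose $\delta$ so small that
$$\gamma:=(1-\delta)U(r)-\tfrac12>0,\qquad(1-\delta)^2\sqrt s\ge r .$$
Thus $\eta=K^{-1/2-\gamma}$ and $2\gamma<r/5$. We argue along an arbitrary sequence of laws, which gives uniformity.

Let $\mathcal G=\{e:(1-\delta)\sqrt{F_e}\ge a/3\}$. Define $\ell_{\mathcal G}$, $V_{\mathcal G}$ and $v_{\mathcal G}$ by restricting the sums to $\mathcal G$. By Cauchy–Schwarz,
$$\sum_{e\in\mathcal G}w_e/\pi_e\le C\sqrt{Kn}\,v_{\mathcal G}. \tag{19}$$

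*Step 1: cohorts outside $\mathcal G$.* Let $\bar w$ be their total weight. They have $\mu_e\le a/2$, so $H\ge\bar w\eta K^{r/5}/2$ by (3). It follows that
$$\bar w/K\le2H\eta K^{2\gamma-r/5}\le K^{2\gamma-r/5}\Sigma^2. \tag{20}$$
Apply Lemma C.1(ii) with (17) and (20). The sum $\sum_{e\notin\mathcal G}w_e(\hat\tau_e-\tau_e)$ has variance $o(\Sigma^2)$. The absolute value of its mean is at most $2\sum_{e\notin\mathcal G}w_eh(\mu_e)+o(\Sigma)$.

*Step 2: the linear term.* For $e\in\mathcal G$, let $\tilde\tau_e$ be the ratio of the conditional means of $A_i$ and $B_i$. Then
$$\hat\tau_e-\tau_e=\frac{\xi_e^Y-\tau_e\xi_e^D}{\pi_e+\xi_e^D}+\frac{\bar A_e-\tilde\tau_e\bar B_e}{\pi_e+\xi_e^D}+R_e .$$
On $\Omega$, both $\xi_e^D/\pi_e$ and $\tilde\tau_e-\tau_e$ are $O(LK^{-1/2})$.

Consider the first fraction. Condition only on nuisance estimates that satisfy the bounds in Assumption 4. By (15), the numerator differs from $-\mathbb P_\infty[\rho_e\varepsilon_e]$ by at most $C\iota_K(Kn)^{-1/2}$ in $L^2$. On $\Omega$, replacing the denominator by $\pi_e$ changes the fraction by $o((Kn)^{-1/2})/\pi_e$. By (19), the weighted sum of these errors is $o_P(v_{\mathcal G})$.

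The second fraction differs from $\mathbb P_e[\varepsilon_e]/\pi_e$ by a conditionally centered term with variance $o(1)/F_e$. These terms are conditionally independent across cohorts. Therefore
$$\sum_{e\in\mathcal G}w_e(\hat\tau_e-\tau_e)=\ell_{\mathcal G}+\sum_{e\in\mathcal G}w_eR_e+o_P(v_{\mathcal G}). \tag{21}$$

*Step 3: the remainder.* Lemma C.1(ii), with $\tau=\tilde\tau_e$ and $\xi=0$, gives
$$|ER_e|\le\{2+o(1)\}h(\mu_e)+C(1+M_e)p .$$
On $\mathcal G$ we have $\mu_e^2\ge cL$. By Lemma C.1(iii) and (17), the variance of $\sum_{\mathcal G}w_eR_e$ is $o(v_{\mathcal G}^2+\Sigma^2)$. Together with Step 1, this yields
$$|\hat\theta_h-\theta-\ell_{\mathcal G}|\le2H+o_P(v_{\mathcal G}+\Sigma). \tag{22}$$

Suppose now that $\min_eF_e\ge sL$. Then $\mathcal G=\mathcal E$ and all $\mu_e\ge a$. By (3), $LM_e^2\le CLK^\alpha\eta^2\to0$. So the variance of $\sum_ew_eR_e$ is $o(v^2)$. Again by (3), the absolute value of its mean is at most
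$$C\eta\sqrt L\sum_ew_e/\mu_e+Cp\le C\eta\sqrt{LK}\,v+Cp=o(v).$$
The last step uses $v^2\ge c/(Kn)$, which follows from $F_e\le n_e$. With (21), this proves (a).

*Step 4: the central limit theorem.* Under the additional variance condition, $cv_{\mathcal G}^2\le V_{\mathcal G}\le Cv_{\mathcal G}^2$. The term $\ell_{\mathcal G}$ is a sum of independent centered unit-level terms. Each is at most $Cv_{\mathcal G}/\sqrt n$ in absolute value; for controls, use (19). By Lindeberg's theorem, $\ell_{\mathcal G}/V_{\mathcal G}^{1/2}$ is asymptotically standard normal whenever $v_{\mathcal G}>0$.

*Step 5: the variance estimator.* View $\hat V^{1/2}$ as a seminorm of the array of estimated unit-level terms. Since $\check\pi_e\ge n_e^{-1/2}$, deleting the terms for $e\notin\mathcal G$ changes it by at most $C\sqrt{\bar w/K}$. This is $o(\Sigma)$ by (20).

For $e\in\mathcal G$, let $t_e$ be the sum of $|\pi_e/\check\pi_e-1|$, $|\check\tau_e-\tau_e|$, and the empirical $L^2$ errors of the nuisances in cohort $e$ and among the controls. Hoeffding's inequality bounds the conditional probability of $\bar B_e<\pi_e/2$ by $\exp(-cF_e)$, and $\pi_e/\check\pi_e\le\sigma\sqrt{F_e}$ always holds. Splitting on this event shows that the first two terms have conditional mean square $O(1/F_e)$. With Assumption 4, this gives $\max_{e\in\mathcal G}E[t_e^2\mathbf 1_\Omega]\to0$.

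By the triangle and Cauchy–Schwarz inequalities, replacing all estimates by true values changes the seminorm by at most
$$C\Big(\sum_{e\in\mathcal G}w_e^2t_e^2/F_e\Big)^{1/2}=o_P(v_{\mathcal G}).$$
The remaining sample variances involve bounded variables, the control variable being bounded by (19). Their weighted sum differs from $V_{\mathcal G}$ by $O(v_{\mathcal G}^2/\sqrt n)$ in $L^1$. Hence $\hat V^{1/2}=V_{\mathcal G}^{1/2}+o_P(v_{\mathcal G}+\Sigma)$.

*Step 6: conclusion.* By Step 5 and (18), the half-length equals
$$1.96V_{\mathcal G}^{1/2}+5\Sigma+o_P(v_{\mathcal G}+\Sigma).$$
Compare this with (22), noting that $H\le\Sigma$. Outside an event of vanishing probability, noncoverage requires $|\ell_{\mathcal G}|>\{1.96-o_P(1)\}V_{\mathcal G}^{1/2}$. This is impossible if $v_{\mathcal G}=0$. Otherwise its limiting probability is at most $0.05$ by Step 4. This proves (b).

When $\min_eF_e\ge sL$, we have $\Sigma\le C\eta$ by (3). Together with (a) and Step 4, this proves (c). ∎

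## Appendix E. Lower bounds

### E.1 A submodel

Set all treatments and outcomes of the never-exposed to zero. In cohort $e$, use four types of units.

| Type | Probability | $D_t(\infty)$ | $D_t(e)$ |
|---|---|---|---|
| Complier | $\pi_e$ | $0$ | $\mathbf 1\{t\ge e\}$ |
| Joiner | $(\sigma^2-\pi_e)/2$ | $\mathbf 1\{t\ge e\}$ | $\mathbf 1\{t\ge e\}$ |
| Leaver | $(\sigma^2-\pi_e)/2$ | $\mathbf 1\{t<e\}$ | $\mathbf 1\{t<e\}$ |
| Never-taker | $1-\sigma^2$ | $0$ | $0$ |

Exposure at any other date has no effect on these units. Potential outcomes are zero before $e$. From $e$ on, they are constant over time and take values $\pm1$. They have mean zero within each type, except that the treated outcome of compliers has mean $\tau_e\in[-1,1]$.

The means of $D_t(\infty)$ and $Y_t(D_t(\infty))$ do not depend on $t$, and $P_e[(\Delta_eD)^2]=\sigma^2$. So Assumptions 1 and 3 hold. The whole observed path is determined by $(\Delta_eD,\Delta_eY)$, whose probabilities are, for $y=\pm1$,
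$$\mathsf p(1,y)=\frac{\sigma^2+\pi_e(1+2\tau_ey)}4,\qquad\mathsf p(-1,y)=\frac{\sigma^2-\pi_e}4,\qquad\mathsf p(0,y)=\frac{1-\sigma^2}2. \tag{23}$$

Write $\mathsf p_{\tau,\mu}$ for (23) with $\tau_e=\tau$ and $\pi_e=\sigma\mu/\sqrt{n_e}$, so that $F_e=\mu^2$. This expression is affine in $\mu$, and at $\mu=0$ it does not depend on $\tau$. For complex $z$, and real $\mu$ with $3|\pi_e|<\sigma^2$, direct calculation gives
$$\sum\frac{|\mathsf p_{\tau,z}|^2}{\mathsf p_{\tau,\mu}}\le1+\frac{|z-\mu|^2}{n_e}\cdot\frac{\sigma^2(1+2\tau^2)}{\sigma^2-3|\pi_e|}. \tag{24}$$

### E.2 Two lemmas

**Lemma E.1.** For each cohort, take two priors on the submodel. Suppose the induced laws of the cohort's sample have Kullback–Leibler divergence at most $1/K$. Suppose the second prior mean of $\tau_e$ exceeds the first by $\omega_e\ge0$, and let $\bar\omega=\sum_ew_e\omega_e>0$. If $\bar\omega\ge40\sqrt{C_0/K}$, or if all priors are point masses, then every estimator has $P(|\hat\theta-\theta|\ge\bar\omega/4)>0.07$ under some law in the support of the priors.

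*Proof.* Draw the cohort parameters independently. The two laws of the data have divergence at most one. So the error probabilities of any test between them sum to at least $\exp(-1)/2>0.18$ (Tsybakov, 2009, Lemma 2.6).

Under either prior, $\operatorname{Var}\theta\le C_0/K$, and the variance is zero for point masses. Hence $\theta$ lies within $\bar\omega/4$ of its mean with probability at least $0.99$. An estimator violating the claim would therefore give a test whose error probabilities sum to at most $0.16$. ∎

**Lemma E.2.** Fix $\tau_0\in(0,1]$ and put $\beta=1+3\tau_0^2$. Let $J\subset[-C\sqrt L,C\sqrt L]$ be compact. Consider pairs of priors on $(\tau,\mu)\in\{\pm\tau_0\}\times J$ whose induced sample laws have $\chi^2$-divergence at most $1/K$. Let $\omega_e$ be the largest difference in the prior mean of $\tau$ among such pairs. For every $\omega>\omega_e$, there is a polynomial $G$ such that
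$$|G(0)|\ge\frac{\tau_0}{2\omega},\qquad|G|\le1\text{ on }J,\qquad|G(z)|\le\sqrt K\exp\{\beta\operatorname{dist}(z,J)^2/2\}.$$

*Proof.* The first step follows Polyanskiy and Wu (2021). Let $\mathsf P_{\tau,\mu}=\mathsf p_{\tau,\mu}^{\otimes n_e}$, and let $f$ range over real functions on the finite sample space. Priors $Q_0,Q_1$ satisfy the $\chi^2$ constraint if and only if
$$(Q_1-Q_0)\mathsf Pf\le K^{-1/2}\operatorname{sd}_{Q_0\mathsf P}(f)\quad\text{for all }f.$$
Hence
$$\omega_e=\max_{Q_0,Q_1}\inf_f\big[(Q_1-Q_0)(\tau-\mathsf Pf)+K^{-1/2}\operatorname{sd}_{Q_0\mathsf P}(f)\big].$$
The bracket is convex and continuous in $f$. It is concave and weakly continuous in $(Q_0,Q_1)$, which ranges over a compact convex set. By the minimax theorem, some $f$ makes the bracket at most $\omega$ for all pairs of priors.

Taking equal point masses shows that $\operatorname{sd}_{\tau,\mu}(f)\le\omega\sqrt K$. Taking different point masses shows that $\tau-\mathsf P_{\tau,\mu}f$ varies by at most $\omega$. After adding a constant to $f$, we have on $\{\pm\tau_0\}\times J$
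$$|\mathsf P_{\tau,\mu}f-\tau|\le\omega,\qquad\|f-\tau\|_{L^2(\mathsf P_{\tau,\mu})}\le2\omega\sqrt K .$$

For $\tau=\pm\tau_0$, let $G_\tau(z)=(\mathsf P_{\tau,z}f-\tau)/(2\omega)$. This is a polynomial in $z$, bounded by one on $J$. Since $n/L\to\infty$, the last factor in (24) is at most $\beta$ for $\mu\in J$. Cauchy–Schwarz and (24) give
$$|G_\tau(z)|\le\sqrt K\,(1+\beta|z-\mu|^2/n_e)^{n_e/2}\le\sqrt K\exp(\beta|z-\mu|^2/2)\qquad(\mu\in J).$$
Finally, $\mathsf P_{\tau,0}$ does not depend on $\tau$. So $G_{-\tau_0}(0)-G_{\tau_0}(0)=\tau_0/\omega$, and one of the two polynomials has the required size at zero. ∎

The Kullback–Leibler divergence is at most the $\chi^2$-divergence. Thus the priors attaining $\omega_e$ can be used in Lemma E.1.

### E.3 Proof of Proposition 2

*Upper bounds.* For (a) and (b), use the midpoint of $\hat C$ in Proposition 4, with $\delta/8$ in place of $\delta$. For (c), use Proposition 5(a) and $V\le Cv^2\le C/(KF)$.

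*The parametric lower bound.* Let $1\le F\le\sigma^2n/4$. In every cohort take $\mu=\sqrt F$, and compare $\tau=\pm(16KF)^{-1/2}$. By (23), the $\chi^2$-divergence for one unit is at most $16\pi_e^2\tau^2/\sigma^2=1/(Kn_e)$. Lemma E.1 gives $\mathcal R(F)\ge c(KF)^{-1/2}$, which completes (c). Since the models are nested, it also gives
$$\mathcal R(F)\ge c(KL)^{-1/2}\qquad(F\le L). \tag{25}$$

*A lower bound for one cohort.* Choose $\tau_0$ small and $\varrho$ large, so that $\beta\exp(6/\sqrt\varrho)\le1+\delta/2$. For $\underline F_e\le L$, let $a=\sqrt{\underline F_e}$, $r=a/\sqrt L$ and $J=[a,a+\varrho\sqrt L]$. With $G$ from Lemma E.2, the function
$$u(\zeta)=\frac{\log|G(a+\sqrt L\zeta)|}{\beta L}$$
satisfies the conditions of Lemma A.2. Hence $|G(0)|\le K^{(1+\delta/2)U(r)}$. Letting $\omega$ decrease to $\omega_e$ gives
$$\omega_e\ge\tfrac12\tau_0K^{-(1+\delta/2)U(r)}. \tag{26}$$

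*Part (a).* Suppose the right side of (26) is at least $40\sqrt{C_0/K}$. Then $U(r)<1/2$, and Lemma E.1 gives the claim.

Otherwise $(1+\delta/2)\Lambda(F/L)\ge1/2-C/L$. For large $K$ this implies $(1+\delta)\Lambda(F/L)\ge1/2+c$, and (25) gives the claim.

In both cases the error probability exceeds $0.07$. Applying this to the midpoint of an interval with 95% coverage proves Remark 3.

*Part (b).* By (5), (26) and $(3/2)(4/\pi)<2$, each cohort with $\underline F_e\le L$ has
$$\omega_e\ge c\exp\{-2(\underline F_eL^3)^{1/4}\}.$$
In the remaining cohorts, use the same point mass under both priors. Their exponential terms are at most $K^{-2}$. Lemma E.1 gives $\mathcal R(\underline F)\ge\bar\omega/4-10\sqrt{C_0/K}$, which is the stated bound. The criterion for consistency follows from the two bounds in (b). ∎

### E.4 Proof of Proposition 3

Formula (23) is also generated by a valid model for small $\pi_e<0$. Replace the compliers by defiers of mass $|\pi_e|$, with $D_t(\infty)=\mathbf 1\{t\ge e\}$ and $D_t(e)=0$. Give their treated outcome mean $\tau_e$ and their untreated outcome mean zero. Give joiners, leavers and never-takers the masses
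$$(\sigma^2-|\pi_e|)/2,\qquad(\sigma^2+|\pi_e|)/2,\qquad1-\sigma^2-|\pi_e| .$$
Choose the treated outcome of joiners so that it has mean zero among joiners and defiers combined. Parallel trends and (23) then hold.

Apply Lemma E.2 with $\tau_0=1$ and $J=\{\mu:\sqrt F\le|\mu|\le2\sqrt L\}$. Put $r=\sqrt{F/L}$ and $u(\zeta)=(\beta L)^{-1}\log|G(\sqrt L\zeta)|$. Then $u\le5$ on $|\zeta|\le2$. The function
$$\tfrac12\big\{u(\sqrt{\zeta+r^2})+u(-\sqrt{\zeta+r^2})\big\}$$
is a positive multiple of the log-modulus of a polynomial in $\zeta$, so it is subharmonic. It is nonpositive on $[0,1]$ and at most $5$ on the unit circle. Lemma A.1 at $\zeta=-r^2$ gives $u(0)\le7r$.

Therefore $\omega_e\ge\frac12\exp(-7\beta\sqrt{FL})$ in every cohort, and Lemma E.1 completes the proof. ∎
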